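\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}

\title{Bundling in Multi-unit Bilateral Trade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller holds $k$ identical units and faces one buyer, and their valuations are drawn independently. Gerstgrasser et al.\ showed that, for increasing submodular valuations, a deterministic mechanism that is dominant strategy incentive compatible, individually rational and strongly budget balanced must offer a fixed sequence of bundles at a fixed unit price. We ask what is lost by offering the units one at a time, at the best price for doing so. For the gain from trade, the worst-case loss is a factor of $(1+o(1))\ln k/\ln\ln k$. With two units it is exactly $2$ for the gain from trade and exactly $4/3$ for the social welfare.

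For general increasing valuations, we show that a single bundle gives a $2$-approximation to the optimal social welfare, improving on $2.355$. No mechanism with the above properties, and no lottery over such mechanisms, guarantees a factor of $1.74$ for all $k$.
\end{abstract}

\section{Introduction}

Bilateral trade is the smallest market in which both sides are strategic: one agent owns a good, another would like to have it, and each knows only their own valuation. An intermediary who wants a robust trading rule usually asks for three properties.
\begin{itemize}
\item \emph{Dominant strategy incentive compatibility (DSIC)}: reporting truthfully is optimal, whatever the other agent reports.
\item \emph{Individual rationality (IR)}: no agent ever ends up worse off than without trade.
\item \emph{Strong budget balance (SBB)}: the seller receives exactly what the buyer pays.
\end{itemize}
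For a single item, these requirements leave only one thing to choose, namely a price. Gerstgrasser, Goldberg, de Keijzer, Lazos and Skopalik \cite{multi} showed that with $k$ units and increasing submodular valuations there are two things to choose, apart from tie-breaking: a unit price, and a division of the units into bundles. The bundles are offered in order until one of the agents declines.

The present paper is about the second choice. At first sight there is nothing to decide, since single units give the agents the most flexibility and every unit they agree to trade adds to the welfare. The approximation mechanisms of \cite{multi} accordingly trade \emph{unit by unit}. But flexibility for one agent can be costly to the other. A buyer with marginal values $3$ and $1$ who faces a unit price of $2$ stops after one unit, even if the seller has no use for the second. If the two units are offered together, she is willing to take both. In this example a lower price would do just as well. Our question is whether that is always so: \emph{how much better can the best mechanism be than the best unit-by-unit mechanism?}

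\paragraph{Our Contribution.}
Throughout, the two valuations are independent, and mechanisms are deterministic, DSIC, IR and SBB, or are lotteries over such mechanisms.

Our main result, Theorem~\ref{thm:main}, answers the question for the gain from trade (the increase in welfare) under increasing submodular valuations. The largest possible advantage of bundling is a factor of
\[
(1+o(1))\,\frac{\ln k}{\ln\ln k}.
\]
On the instances that attain this factor, bundling achieves almost all of the first-best gain from trade, while every unit-by-unit mechanism achieves a vanishing fraction of it.

Section~\ref{sec:approx} gives exact constants for the same valuation class. The largest advantage of $r$ bundles, over all $k$, is $2r$. With two units, the largest advantage is $2$ for the gain from trade and $4/3$ for the welfare. Nevertheless, building on the worst-case single-item instance of \cite{lin}, we show that two units cannot match the single-item welfare guarantee, even with bundles.

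Lastly, the inequality behind the factors $2$ and $4/3$ also applies to general increasing valuations. For these, \cite{multi} asks for a welfare approximation better than $(2e-1)/(e-1)\approx2.582$. We obtain a factor of $2$, and a lower bound of $1.74$ for large $k$.

\paragraph{Related Literature.}
Efficient bilateral trade is impossible in general \cite{ms}, and robust single-item mechanisms are essentially posted prices \cite{hr}. The characterisation we use is that of \cite{multi}; see \cite{hagen} for several goods. Blumrosen and Dobzinski \cite{bd} showed that a single-item price approximates the welfare within $e/(e-1)$, and \cite{multi} extended this to many units with submodular valuations. After a series of improvements \cite{kpv,cw,lrw,gk}, the exact single-item factor $\alpha^*=1/0.738024\ldots\approx1.355$ was found in \cite{jgc,lin}. Settling a conjecture of \cite{gk}, Lin et al.\ \cite{lin} also give a two-unit instance on which unit-by-unit trade obtains less than $0.7291$ of the optimal welfare. For general increasing valuations, the best bound we know of is $1+\alpha^*\approx2.355$, which follows from the conversion theorem of \cite{bd}.

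Fixed prices do not guarantee a constant fraction of the first-best gain from trade, even for one item \cite{bd,gft}. Those constructions spread the gains over many geometric price scales, an idea that we borrow. Segal-Halevi and Hassidim \cite{sh} show that, with an exogenous unit price and submodular valuations, no DSIC mechanism has a competitive ratio above $1/H_k$, where $H_k$ is the harmonic number. Our comparison is instead between two classes of truthful mechanisms, each optimised for the prior, as in the study of money burning in \cite{bns}. It is a two-sided counterpart of the comparison between bundled and separate sales for a monopolist's revenue \cite{hn}.

\section{Preliminaries}\label{sec:prelims}

We follow the notation of \cite{multi}. An instance is a triple $(f,g,k)$. The buyer's valuation $v\sim f$ and the seller's valuation $w\sim g$ are independent increasing functions on $\{0,\dots,k\}$, with $v(0)=w(0)=0$ and finite expectations. The seller initially holds all $k$ units. The $j$th unit traded is worth $\hat v(j)=v(j)-v(j-1)$ to the buyer and costs the seller $\check w(j)=w(k-j+1)-w(k-j)$. An instance is \emph{submodular} if $\hat v$ is always non-increasing and $\check w$ is always non-decreasing.

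Trading $q$ units gives social welfare $v(q)+w(k-q)$. The \emph{gain from trade} is this amount minus $w(k)$. We write $OPT$ for the expected welfare when the best $q$ is always traded, and call $OPT-\E[w(k)]$ the \emph{first-best gain}.

A set $S=\{n_1<\dots<n_r\}\subseteq[k]$ defines the \emph{bundles} $I_i=\{n_{i-1}+1,\dots,n_i\}$, where $n_0=0$. The mechanism $\mathbb M_{p,S}$ offers these in order, at price $p$ per unit, until an agent rejects. We use the following characterisation.

\begin{theorem}[\cite{multi}]\label{thm:char}
Up to tie-breaking, the deterministic DSIC, IR and SBB mechanisms for increasing submodular valuations are exactly the mechanisms $\mathbb M_{p,S}$. For general increasing valuations they are exactly those with $|S|\le1$.
\end{theorem}

A bundle that is acceptable to both agents never lowers the welfare, so we break ties in favour of trade. A lottery is never better than the best mechanism in its support, so we need not discuss lotteries further. Let $GFT(p,S)$ and $SW(p,S)=\E[w(k)]+GFT(p,S)$ be the expected gain and welfare of $\mathbb M_{p,S}$, and let
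\[
U=\sup_p GFT(p,[k])
\]
be the best gain from unit-by-unit trade. In a submodular instance with $U=0$ the first-best gain is zero too. The \emph{bundling gap} $R_k$ is the supremum of $GFT(p,S)/U$ over all $p$, all $S$, and all submodular $k$-unit instances with $U>0$.

Given a submodular instance and a price $p$, define the agents' \emph{surpluses}
\[
x_j=\hat v(j)-p,\qquad y_j=p-\check w(j).
\]
Both sequences are non-increasing. For any sequence $z$ we write $z(I)=\sum_{j\in I}z_j$, and $z^+$ denotes the positive part. If $x(I_i)\ge0$, then $x_j\ge0$ for the first unit of $I_i$ and for all earlier units, and likewise for $y$. Hence $I_i$ is traded if and only if $x(I_i)\ge0$ and $y(I_i)\ge0$. By independence,
\begin{equation}\label{eq:gft}
GFT(p,S)=\sum_i\Big(\Pr[x(I_i)\ge0]\,\E[y(I_i)^+]+\Pr[y(I_i)\ge0]\,\E[x(I_i)^+]\Big).
\end{equation}
Applying this to unit-by-unit trade at price $p-t$ gives, for every real $t$,
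\begin{equation}\label{eq:unit}
\sum_{j=1}^k\Big(\Pr[x_j\ge-t]\,\E[(y_j-t)^+]+\Pr[y_j\ge t]\,\E[(x_j+t)^+]\Big)\le U.
\end{equation}
(If $p-t<0$, the left side is zero.) Note that (\ref{eq:gft}) and the family of inequalities (\ref{eq:unit}) are symmetric in the two agents.

As in \cite{multi}, we often use Chebyshev's sum inequality: if $z$ and $z'$ are non-increasing on $I$, then $\sum_{j\in I}z_jz'_j\ge z(I)z'(I)/|I|$.

\section{The Bundling Gap}\label{sec:gap}

All instances in this section are submodular.

\begin{theorem}\label{thm:main}
As $k\to\infty$, we have $R_k=(1+o(1))\ln k/\ln\ln k$. The lower bound holds on instances where some $\mathbb M_{p,S}$ obtains a $1-o(1)$ fraction of the first-best gain.
\end{theorem}

Informally, a bundle helps when one agent is eager to trade all of it, while the other profits from its first few units and loses slightly on the rest. A small change of price in favour of the reluctant agent has the same effect as the bundle. However, different bundles may call for changes of very different sizes. We will see that two bundles can conflict in this way only if their sizes differ by roughly the square of the gap. This leaves room for about $\ln k/(2\ln\ln k)$ conflicting bundles, each of which is worth $2U$.

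We start with the construction.

\begin{lemma}\label{lem:lower}
Let $K\ge2$, $N\ge1$ and $k\ge(4K^4N^2)^N$ be integers. There is a $k$-unit instance with $U\le1+O(1/K)$ and first-best gain at most $2N(1+O(1/K))$, on which a mechanism with $N$ bundles gains at least $2N$. The implied constants are absolute.
\end{lemma}
\begin{proof}
Let $G=KN$, and for $i\in[N]$ put
\[
n_i=(4K^2G^2)^i,\quad m_i=\frac{n_i}{G},\quad
\alpha_i=(4KG^2)^{-i},\quad\beta_i=\frac{\alpha_i}{G},\quad
\sigma_i=G(4G^2)^i,\quad\delta_i=\frac{\sigma_i}{2G^2}.
\]
With $n_0=0$, these numbers satisfy
\[
\alpha_in_i=K^i,\qquad\beta_i\sigma_i=K^{-i},\qquad\delta_{i+1}=2\sigma_i,\qquad n_{i-1}\le m_i/2.
\]
Let $P=2\sigma_N$ and $p=2P$. The surplus sequences $x$ and $y$ at price $p$ are drawn independently from the following distribution.
\begin{itemize}
\item With probability $\beta_i$ the agent is \emph{eager of level $i$}: the surplus is $\sigma_i$ for $j\le n_i$.
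\item With probability $\alpha_i$ the agent is \emph{reluctant of level $i$}: the surplus is $\sigma_i/G$ for $j\le m_i$, and $-\delta_i$ for $m_i<j\le n_i$.
\end{itemize}
In both cases the surplus is $-P$ for $j>n_i$. With the remaining probability it is $-P$ for all $j$. The marginals $p+x_j$ and $p-y_j$ are positive and define a submodular instance.

Take $S=\{n_1,\dots,n_N\}$. A reluctant agent of level $i$ accepts the first $i$ bundles, since her surplus on $I_i$ exceeds $(m_i/2)(\sigma_i/G)-n_i\delta_i=0$. If she meets an eager agent of level $i$, the gain is at least $n_i\sigma_i$. Either agent can be the reluctant one, so
\[
GFT(p,S)\ge2\sum_{i=1}^N\alpha_i\beta_in_i\sigma_i=2N.
\]

Next we bound $U_0=GFT(p,[k])=2\sum_j\Pr[x_j\ge0]\,\E[y_j^+]$. For each of the two types of level $r$, the probability times the positive surplus per unit equals $K^{-r}$. Thus $\E[y_j^+]\le2\sum_{r:\,n_r\ge j}K^{-r}$. Moreover,
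\[
\sum_{j\le n_r}\Pr[x_j\ge0]\le\sum_{i\le r}(\beta_in_i+\alpha_im_i)+n_r\sum_{i>r}(\alpha_i+\beta_i)\le\frac{4K^r}{G}+\frac{K^r}{KG^2}\le\frac{5K^r}{G}.
\]
It follows that $U_0\le20N/G=20/K$.

Now consider a unit $j$ with $x_j<0\le x_j+y_j$. The buyer must be reluctant of some level $i$, with $m_i<j\le n_i$. The seller must be eager of a level $r\ge i$ or reluctant of a level $r>i$. The gain from the unit is at most $y_j$. So for given $(i,r)$, the total expected gain from such units is at most
\begin{equation}\label{eq:pair}
\alpha_in_iK^{-i}=1\quad\text{if }r=i,\qquad\quad2\alpha_in_iK^{-r}=2K^{i-r}\quad\text{if }r>i.
\end{equation}
Summing, and using the symmetry of the agents, the first-best gain is at most $U_0+2N(1+2/(K-1))$.

Finally, consider unit-by-unit trade at price $p-t$. By symmetry we may assume $t\ge0$. Traded units with $x_j\ge0$ are also traded at price $p$, so they contribute at most $U_0$. Any other traded unit is counted in (\ref{eq:pair}) for a pair with $\delta_i\le t\le\sigma_r$. If there is such a pair, let $s$ be the largest level with $\delta_s\le t$. Then $i\le s\le r$, because all levels below $s$ have $\sigma_r<\delta_s$. Therefore
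\[
U\le U_0+2\sum_{i\le s\le r}K^{i-r}-1\le\frac{20}{K}+\frac{2}{(1-1/K)^2}-1.\qedhere
\]
\end{proof}

For the upper bound, fix an instance and a mechanism $\mathbb M_{p,S}$, and scale the valuations and the price so that $U=1$. Define the non-increasing sequences
\[
a_j=\Pr[x_j\ge0],\qquad b_j=\Pr[y_j\ge0],\qquad X_j=\E[x_j^+],\qquad Y_j=\E[y_j^+],
\]
and for each bundle let
\[
\ell_i=|I_i|,\qquad\alpha_i=\Pr[x(I_i)\ge0],\qquad\Gamma_i=\alpha_iY(I_i),\qquad u_i=\sum_{j\in I_i}(a_jY_j+b_jX_j).
\]
The first terms in (\ref{eq:gft}), which make up the seller's share of the gain, sum to at most $\sum_i\Gamma_i$. By symmetry, any general bound on this sum also bounds the buyer's share. Taking $t=0$ in (\ref{eq:unit}) gives $\sum_iu_i\le1$.

Fix parameters $\epsilon\in(0,1/4)$ and $G\ge\epsilon^{-2}$. Call bundle $i$ \emph{essential} if $\Gamma_i>4Gu_i$, and \emph{heavy} if it is essential and $\Gamma_i\ge\epsilon$. We first dispose of the bundles that are not heavy.

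\begin{lemma}\label{lem:light}
If $i$ is essential, then $\ell_i>G$, and $\alpha_{i'}\le\alpha_i/G$ for all $i'>i$. The sum of $\Gamma_i$ over the bundles that are not heavy is at most $4G+1+\epsilon\lceil\log_Gk\rceil$.
\end{lemma}
\begin{proof}
If $j$ is the first unit of $I_i$, then $\Gamma_i\le\ell_ia_jY_j\le\ell_iu_i$. So an essential bundle has $\ell_i>G$. For $i'>i$ we have $\alpha_{i'}\le a_j$ for all $j\in I_i$. Hence $\alpha_{i'}Y(I_i)\le u_i<\alpha_iY(I_i)/G$, which gives the second claim.

The bundles that are not essential contribute at most $4G$. Those among the first $\lceil\log_Gk\rceil$ essential bundles that are not heavy contribute at most $\epsilon$ each. Every later bundle has $\alpha_i\le\alpha_1/k\le a_1/k$, and so $\Gamma_i\le\ell_ia_1Y_1/k\le\ell_i/k$. These sum to at most $1$.
\end{proof}

For an essential bundle $i$, let its \emph{head} $H_i$ consist of its first $\lceil\ell_i/G\rceil$ units. By Lemma~\ref{lem:light}, $|H_i|\le2\ell_i/G$. Put
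\[
\delta_i=\frac{X(H_i)}{\alpha_i\ell_i},\qquad\sigma_i=\frac{Y(I_i)}{b(I_i)}.
\]
Since $\Gamma_i>0$, both are well defined and $\sigma_i>0$. The next lemma says that a price cut well inside the interval $(\delta_i,\sigma_i)$ can replace the bundle.

\begin{lemma}\label{lem:cut}
If $i$ is essential and $t>0$, then
\[
\sum_{j\in I_i}\Pr[x_j\ge-t]\,\E[(y_j-t)^+]\ge\Gamma_i\Big(1-\frac{\delta_i}{t}-\frac{t}{\sigma_i}\Big)-Gu_i.
\]
\end{lemma}
\begin{proof}
Let $m$ be the last unit of $H_i$. The event that $x(I_i)\ge0$ and $x_m<0$ has probability at least $\alpha_i-a_m$. On this event all of the buyer's losses in $I_i$ are covered by her profits in $H_i$. So at most $\sum_{j\in H_i}x_j^+/t$ units of $I_i$ have $x_j<-t$. Taking expectations,
\[
\frac1{\ell_i}\sum_{j\in I_i}\Pr[x_j\ge-t]\ge\rho:=\Big(\alpha_i-a_m-\frac{\alpha_i\delta_i}{t}\Big)^+.
\]
Also $\E[(y_j-t)^+]\ge Y_j-tb_j$. By Chebyshev's inequality and $\rho\le\alpha_i$, the sum in the lemma is at least
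\[
\rho Y(I_i)-\rho\,t\,b(I_i)\ge\Gamma_i\Big(1-\frac{\delta_i}{t}-\frac t{\sigma_i}\Big)-a_mY(I_i).
\]
Lastly, since $Y$ and $a$ are non-increasing, $a_mY(I_i)\le Ga_mY(H_i)\le Gu_i$.
\end{proof}

The key step is that heavy bundles can share a price cut even when their sizes differ by a factor of order $G^2$. Let $L=\epsilon^3G^2>1$, and put two heavy bundles in the same \emph{class} if they have the same value of $\lfloor\log_L\ell_i\rfloor$.

\begin{lemma}\label{lem:class}
If $i$ and $i'$ are in the same class, possibly with $i=i'$, then $\delta_i\le\epsilon^2\sigma_{i'}$.
\end{lemma}
\begin{proof}
For any essential bundle, Chebyshev's inequality gives
\[
\frac{\delta_i}{\sigma_i}\le\frac{X(I_i)\,b(I_i)}{\ell_i\Gamma_i}\le\frac{u_i}{\Gamma_i}<\frac1{4G}.
\]
This settles the case $i=i'$. Furthermore, Lemma~\ref{lem:cut} with $t=\sigma_i/8$, together with (\ref{eq:unit}) and $G\ge16$, gives $1\ge\Gamma_i(1-\frac18-\frac18-\frac14)$. Thus $\Gamma_i\le2$ and $u_i\le1/(2G)$.

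Now let $i<i'$ be in the same class, so that $\ell_{i'}\le L\ell_i$. We bound both ratios. Since $b$ is non-increasing, $X(H_i)\,b(I_{i'})\le\ell_{i'}u_i$. With Lemma~\ref{lem:light} this yields
\[
\frac{\delta_i}{\sigma_{i'}}=\frac{X(H_i)\,b(I_{i'})}{\alpha_i\ell_iY(I_{i'})}\le\frac{\ell_{i'}}{\ell_i}\cdot\frac{\alpha_{i'}}{\alpha_i}\cdot\frac{u_i}{\Gamma_{i'}}\le L\cdot\frac1G\cdot\frac1{2G\epsilon}\le\epsilon^2.
\]
Since $X$ is non-increasing, $X(H_{i'})\,b(I_i)\le|H_{i'}|u_i\le2\ell_{i'}u_i/G$. Since $Y$ is non-increasing, $\alpha_{i'}Y(I_i)\ge\Gamma_{i'}\ell_i/\ell_{i'}\ge\epsilon/L$. Therefore
\[
\frac{\delta_{i'}}{\sigma_i}=\frac{X(H_{i'})\,b(I_i)}{\alpha_{i'}\ell_{i'}Y(I_i)}\le\frac{2u_i}{G}\cdot\frac L\epsilon\le\frac{L}{\epsilon G^2}=\epsilon^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a class $\mathcal C$, take $t=\epsilon\min_{i\in\mathcal C}\sigma_i$. By Lemma~\ref{lem:class}, every $i\in\mathcal C$ has $\delta_i/t\le\epsilon$ and $t/\sigma_i\le\epsilon$. Summing Lemma~\ref{lem:cut} over $\mathcal C$ and applying (\ref{eq:unit}) gives
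\[
(1-2\epsilon)\sum_{i\in\mathcal C}\Gamma_i\le1+G\sum_{i\in\mathcal C}u_i.
\]
There are at most $1+\log_Lk$ classes. Adding the bundles of Lemma~\ref{lem:light}, and doubling to include the buyer's share, we obtain
\[
R_k\le2\left(4G+1+\epsilon\lceil\log_Gk\rceil+\frac{1+G+\log_Lk}{1-2\epsilon}\right).
\]
Keep $\epsilon$ fixed and let $G=\ln k/(\ln\ln k)^2$. Then $\ln G\sim\ln\ln k$ and $\ln L\sim2\ln\ln k$, so the bound is
\[
\Big(2\epsilon+\frac1{1-2\epsilon}+o(1)\Big)\frac{\ln k}{\ln\ln k}.
\]
As $\epsilon$ is arbitrary, the upper bound follows.

For the lower bound, apply Lemma~\ref{lem:lower} with $K=\lceil\ln\ln k\rceil$ and the largest $N$ such that $(4K^4N^2)^N\le k$. Then $K\to\infty$ and $2N=(1+o(1))\ln k/\ln\ln k$.
\end{proof}

\section{Approximation Mechanisms}\label{sec:approx}

We now turn to mechanisms with few bundles, and to the social welfare. Our positive results rest on a single-item guarantee that involves only the two means. Its proof writes the gain as a Wronskian, a device that underlies the analysis of the single-item ratio in \cite{lrw,jgc}.

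\begin{lemma}\label{lem:means}
Let $V$ and $C$ be independent non-negative random variables with finite means $\mu$ and $\nu$. There is a price $p\ge0$ with
\[
\E\big[(V-C)\mathbf 1[C\le p\le V]\big]\ge\mu-\sqrt{\mu\nu}.
\]
\end{lemma}
\begin{proof}
The left side is upper semicontinuous in $p$ and tends to $0$ as $p\to\infty$, so it has a maximum $\gamma^*$. We may assume $\gamma^*<\mu$. Take any $\gamma\in(\gamma^*,\mu)$.

The functions $A(p)=\E[(p-C)^+]$ and $B(p)=\E[(V-p)^+]$ are Lipschitz. By independence, the gain at price $p$ equals $A'B-AB'$ for almost all $p$. Choose $T$ with $B(T)=\gamma$. On $[0,T]$ we have $B\ge\gamma$ and $(A/B)'\le\gamma/B^2$. Since $A(0)=0$,
\[
T-\nu\le A(T)\le\int_0^T\frac{\gamma^2}{B^2}\,dp.
\]
Using $0\le-B'\le1$, we obtain
\[
\nu\ge\int_0^T\Big(1-\frac{\gamma^2}{B^2}\Big)dp\ge\int_0^T\Big(1-\frac{\gamma^2}{B^2}\Big)(-B')\,dp=\int_\gamma^\mu\Big(1-\frac{\gamma^2}{z^2}\Big)dz=\frac{(\mu-\gamma)^2}{\mu}.
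\]
Hence $\gamma\ge\mu-\sqrt{\mu\nu}$, and we let $\gamma$ decrease to $\gamma^*$.
\end{proof}

\begin{theorem}\label{thm:few}
In every submodular instance, $GFT(p,S)\le2|S|\,U$. For each value of $|S|$, no smaller factor holds for all $k$. If $|S|=1$, then also
\[
SW(p,S)\le\tfrac43\sup_{p'}SW(p',[k]).
\]
For $|S|=1$, the factors $2$ and $4/3$ are best possible already when $k=2$.
\end{theorem}
\begin{proof}
Consider one bundle $I$, and suppose that both agents accept it with probability $\pi>0$. Condition on this event; the valuations remain independent. Let $\mu$ and $\nu$ be the conditional means of the bundle's value and cost, so that the bundle contributes $\pi(\mu-\nu)$ to $GFT(p,S)$.

Under the conditioning, let $V=\hat v(j)$ and $C=\check w(j')$, where $j$ and $j'$ are independent and uniform in $I$. Apply Chebyshev's inequality to each of the two products in (\ref{eq:unit}), restricted to $I$. This shows that, at every price, the conditional unit-by-unit gain from the units of $I$ is at least $|I|$ times the single-item gain for $(V,C)$. Unit-by-unit trade never makes a loss on any unit, so Lemma~\ref{lem:means} gives
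\[
U\ge\pi(\mu-\sqrt{\mu\nu})\ge\pi(\mu-\nu)/2.
\]
Summing over the bundles proves the first bound. It is tight by Lemma~\ref{lem:lower} with $N=|S|$ and $K\to\infty$.

Suppose that $I$ is the only bundle. Let $W=\E[w(k)]$, and note that $W\ge\pi\nu$. Since $\mu+\nu-\sqrt{\mu\nu}=\frac34\mu+(\frac12\sqrt\mu-\sqrt\nu)^2$,
\[
W+U\ge(W-\pi\nu)+\tfrac34\pi\mu\ge\tfrac34\big(W+\pi(\mu-\nu)\big)=\tfrac34SW(p,S).
\]

For tightness with $k=2$, fix $\theta\in(0,1)$, put $\lambda=\theta/(1-\theta)$, and let $\epsilon\to0$. Let $\delta$ and $\delta'$ be independent and uniform on $[0,\epsilon]$.
\begin{itemize}
\item With probability $\epsilon$, both of the buyer's marginal values are $\lambda/\epsilon$. Otherwise she is \emph{ordinary}, with marginal values $(1+\delta,1-\delta)$.
\item With probability $\theta$, both of the seller's marginal costs are $\epsilon$. Otherwise he is \emph{ordinary}, with marginal costs $(1-\delta',1+\delta')$.
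\end{itemize}
Everyone accepts the bundle of both units at unit price $1$, so it gains $2\lambda+2\theta-O(\epsilon)$.

At any unit price, if the ordinary buyer demands $z$ units in expectation, then the ordinary seller supplies $2-z$. Two ordinary agents gain only $O(\epsilon)$. So unit-by-unit trade gains at most
\[
\theta z+\lambda\big(2\theta+(1-\theta)(2-z)\big)+O(\epsilon)=2\lambda+O(\epsilon).
\]
The limiting ratio of the gains is at least $1+\theta/\lambda=2-\theta$, which tends to $2$ as $\theta\to0$. For $\theta=1/2$ we have $W\to1$, and the limiting ratio of the welfares is at least $(1+3)/(1+2)$.
\end{proof}

With two units, every mechanism either trades unit by unit or offers at most one bundle. Thus $R_2=2$, and the corresponding welfare gap is exactly $4/3$. This is close to the entire single-item factor $\alpha^*\approx1.355$, so one may wonder whether the two-unit separation of \cite{lin} disappears once bundles are allowed. It does not, as we prove in Appendix~\ref{app}.

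\begin{theorem}\label{thm:sep}
There is a submodular two-unit instance with $OPT>\alpha^*\sup_{p,S}SW(p,S)$.
\end{theorem}

For general increasing valuations, Theorem~\ref{thm:char} allows only one bundle. As in \cite{bd}, we offer all units together, but we analyse this with Lemma~\ref{lem:means}.

\begin{theorem}\label{thm:two}
For every instance with increasing valuations there is a price $p$ such that $\mathbb M_{p,\{k\}}$ achieves a $2$-approximation to the optimal social welfare.
\end{theorem}
\begin{proof}
Let $\mu=\E[v(k)]$ and $\nu=\E[w(k)]$. By monotonicity, $OPT\le\mu+\nu$. Lemma~\ref{lem:means}, applied to $V=v(k)$ and $C=w(k)$, gives a price for the whole bundle at which the welfare is at least $\mu+\nu-\sqrt{\mu\nu}\ge(\mu+\nu)/2$.
\end{proof}

The factor $2$ is tight for this bundle: take $k=2$, $v(1)=w(1)=1$ and $v(2)=w(2)=1+\epsilon$. Choosing the size of the bundle cannot improve it by much.

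\begin{theorem}\label{thm:general}
For all sufficiently large $k$, there is an instance with increasing valuations on which $OPT>1.74\,SW(p,S)$ for all $p$ and all $S$ with $|S|\le1$.
\end{theorem}
\begin{proof}
Let $\gamma=5/8$. Draw $s\in[k-1]$ and $t\in[k]$ independently, with $\Pr[t=k]=\gamma/(1+\gamma)$ and
\[
\Pr[s\le q]=\gamma^{(k-1-q)/(k-2)},\qquad\Pr[t\ge q]=\gamma^{(q-1)/(k-2)}\qquad(q\in[k-1]).
\]
With probability $1-\epsilon$ the buyer has $v(q)=(1-\epsilon)\mathbf 1[q\ge s]$, and otherwise she has $v(q)=(\gamma/\epsilon)\mathbf 1[q=k]$. The seller's cost of selling $q$ units is $w(k)-w(k-q)=\mathbf 1[q>t]$, so $\E[w(k)]=1/(1+\gamma)$. These valuations are only non-decreasing. Adding $\epsilon q$ to each of them makes them increasing, while merely shifting unit prices by $\epsilon$ and all welfares by $\epsilon k$. We ignore this term, since we will let $\epsilon\to0$ for fixed $k$.

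A bundle of $q<k$ units gains at most $\Pr[s\le q\le t]=\gamma$. If all $k$ units are offered for a total price of at least $1$, only the rare buyer can accept, and the gain is at most $\gamma$. At a lower price only the seller with $t=k$ accepts, and the gain is at most $\Pr[t=k]\,\E[v(k)]\le\gamma$. So every mechanism has welfare at most $D=\gamma+1/(1+\gamma)$.

On the other hand, $OPT\ge D+\Pr[s\le t]-O(\epsilon)$, and as $k\to\infty$,
\[
\Pr[s\le t]=\gamma+\gamma(k-2)\big(1-\gamma^{1/(k-2)}\big)\longrightarrow\gamma\big(1+\ln(1/\gamma)\big)>0.9187.
\]
Since $D<1.2404$, the ratio exceeds $1.74$ for large $k$ and small $\epsilon$.
\end{proof}

In particular, general increasing valuations are strictly harder than submodular ones, for which $e/(e-1)\approx1.582$ is achievable \cite{multi}. The best factor between $1.74$ and $2$ remains open. So does the welfare version of the bundling gap when $k$ is unrestricted, which lies between $4/3$ and $e/(e-1)$.

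\appendix
\section{Proof of the Two-unit Separation}\label{app}

The worst single-item instances of \cite{lin} (Theorem~A, Proposition~8.1 and Lemma~9.2 there) contain a vanishingly rare buyer whose contribution to the expected value tends to a constant $d>0$. We use the following description of their limit. There are independent random variables $V,C\in[0,1]$ such that:
\begin{enumerate}
\item[(i)] $\E[(V-C)\mathbf 1[C\le p\le V]]+d\,\Pr[C\le p]=d$ for all $p\ge0$;
\item[(ii)] $\E[\max\{V,C\}]+d=\alpha^*(\E[C]+d)$;
\item[(iii)] $V$ has a smooth positive density on an open interval $J\subset(0,1)$.
\end{enumerate}
Let $A(p)=\E[(p-C)^+]$ and $B(p)=d+\E[(V-p)^+]$, with the conventions $A'(p)=\Pr[C\le p]$ and $-B'(p)=\Pr[V\ge p]$. Write $[A,B]=A'B-AB'$. Then (i) says that $[A,B]=d$. Hence $A(p)=d\,B(p)\int_0^pB^{-2}$, and on $J$ the variable $C$ has the smooth positive density $A''=AB''/B$.

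\begin{proof}[Proof of Theorem~\ref{thm:sep}]
We take two copies of the item, and perturb them so that the first is slightly better to trade than the second. Fix $z\in J$ and a non-zero smooth function $\theta_0\ge0$ with support in $(0,1)$. For small $h>0$, let $\theta(p)=\theta_0((p-z)/h)$, and define
\[
\phi=\theta\sqrt{2AA''},\quad\psi=\theta\sqrt{2BB''},\quad a(p)=\int_0^p\phi,\quad b(p)=\int_p^\infty\psi,\quad r(p)=\int_0^p\frac{[a,b]}{B}.
\]
The functions $\phi$, $\psi$ and $[a,b]=\phi b+a\psi$ are smooth, non-negative and zero outside $(z,z+h)$. Moreover,
\begin{equation}\label{eq:repair}
[r,B]=r'B-rB'\ge[a,b]\ge0.
\end{equation}
As $h\to0$ we have $\int\phi\psi=\Theta(h)$, while $r(1)\le\frac2d\int\phi\int\psi=O(h^2)$. Fix $h$ so that $\int\phi\psi>\alpha^*r(1)$.

For small $\epsilon>0$, let the marginal costs $C_1,C_2$ have distribution functions $A'\pm\epsilon\phi-\epsilon^2r'$, and let the marginal values $V_1,V_2$ have survival functions $-B'\pm\epsilon\psi$. The upper signs belong to the first unit. These are valid distributions because the original densities are positive on $[z,z+h]$. Generate each agent's pair from one uniform quantile, so that $C_1\le C_2$ and $V_1\ge V_2$. With a small probability $\eta$, replace both of the buyer's marginal values by $d/\eta$.

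At any price, unit-by-unit trade gains at most
\[
\sum_\pm[A\pm\epsilon a-\epsilon^2r,\ B\pm\epsilon b]=2[A,B]+2\epsilon^2\big([a,b]-[r,B]\big)\le2d,
\]
by (\ref{eq:repair}). Offering only the first unit gains no more.

The bundle of both units gains at most $2[\bar A,\bar B]$, where $\bar A$ and $\bar B$ are defined like $A$ and $B$ from $(C_1+C_2)/2$ and $(V_1+V_2)/2$. To compute $\bar A$, let $p\in[z,z+h]$. By the implicit function theorem, the quantiles of $C_1$ and $C_2$ at level $A'(p)$ are the values at $\pm\epsilon$ of one smooth function, and they expand as
\[
p\mp\epsilon\,\frac{\phi}{A''}+\frac{\epsilon^2}{A''}\Big(r+\frac{\phi^2}{2A''}\Big)'+O(\epsilon^3).
\]
Averaging, inverting, and using $\phi^2/(2A'')=\theta^2A$ gives $\bar A'=A'-\epsilon^2(r+\theta^2A)'+O(\epsilon^3)$. Outside $[z,z+h]$ we have $\bar A'=A'$. The same calculation applies to the buyer. Thus, uniformly and together with first derivatives,
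\[
\bar A=(1-\epsilon^2\theta^2)A-\epsilon^2r+O(\epsilon^3),\qquad\bar B=(1-\epsilon^2\theta^2)B+O(\epsilon^3).
\]
For any differentiable function $c$ we have $[cA,cB]=c^2[A,B]$. So, uniformly in the price,
\[
[\bar A,\bar B]=(1-\epsilon^2\theta^2)^2d-\epsilon^2[r,B]+O(\epsilon^3)\le d+O(\epsilon^3).
\]
Since $\E[C_1+C_2]=2\E[C]+2\epsilon^2r(1)$, every mechanism satisfies
\[
SW(p,S)\le2\big(\E[C]+d+\epsilon^2r(1)\big)+O(\epsilon^3).
\]

Finally, $\E[\max\{V_j,C_j\}]=\int_0^1(1-\Pr[V_j\le p]\,\Pr[C_j\le p])\,dp$. When we sum over the two units, the odd powers of $\epsilon$ cancel and the term involving $r'$ is non-negative. Therefore
\[
OPT\ge2\Big(\E[\max\{V,C\}]+d+\epsilon^2\int\phi\psi\Big)-O(\eta).
\]
By (ii) and the choice of $h$, we get $OPT>\alpha^*\sup_{p,S}SW(p,S)$ if first $\epsilon$ and then $\eta$ is small enough. Adding a sufficiently small constant to all marginals makes the valuations strictly increasing and preserves this inequality.
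\end{proof}

\end{document}
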